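# A Bijective Proof of the No Free Lunch Theorem for Adversarial Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

No Free Lunch (NFL) theorems say that symmetry of a problem class makes search algorithms equally good on average. Lehre and Lin [4] stated such a theorem for two-player zero-sum games with a unique pure Nash Equilibrium, and argued by induction over classes of sub-games. This paper gives a short, self-contained proof from one observation: listing the rows and columns of a game in the order in which an algorithm discovers them permutes the problem class. The statement needs a correction. The induction in [4] tacitly assumes that an algorithm does not return to a row or column, and without this assumption the equality of average query counts is false, already for $3\times3$ games. We prove the equality for every algorithm covered by that induction, and we determine exactly which algorithms attain the common value, which is $(n+1)(2n+1)/(6n)$ on $n\times n$ games. When cost is measured by the discovery ranks of the equilibrium row and column, the same proof covers all algorithms.

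## 1 Introduction

### 1.1 Adversarial Optimisation and the No Free Lunch Theorem

A black-box algorithm learns about its input only by evaluating it. Wolpert and Macready [10] showed that all non-repeating algorithms of this kind perform alike when averaged over all objective functions. Schumacher et al. [8] and Droste et al. [2] showed that it is enough to average over a class closed under permutations of the search space.

In adversarial optimisation the input is a payoff matrix, and the answer depends on the solution concept. For maximin solutions there are free lunches [11]. Lehre and Lin [4] considered the pure Nash Equilibrium (NE), and counted the queries made until one falls in the row or the column of the NE. Their main result [4, Theorem 3.1] asserts that the average count is the same for all algorithms, on any class of square games with a unique NE that is closed under row and column permutations. To our knowledge, theirs is the only proof in the literature. It raises two questions.

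1. Can the theorem be proved directly, without sub-games and without results from game theory?
2. For exactly which algorithms does it hold?

Section 3 answers the first question and Section 4 the second.

### 1.2 Challenges and Technical Overview

The classical NFL theorem does not apply, since it needs closure under all permutations of the entries. The argument of [4] instead deletes the row and column of the first query and applies induction. It uses two imported lemmas on games with a unique equilibrium, a corollary on restrictions, a closure lemma for sub-problem classes, and an isomorphism lemma between such classes.

We delete nothing. We let the algorithm run, and renumber the rows and columns in order of first appearance. The run can be replayed from the renumbered matrix, so the renumbering is injective and therefore permutes the finite problem class. The position of the NE in the renumbered matrix is thus distributed in the same way for every algorithm.

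Viewing an algorithm as a bijection on a class of functions is a known idea in traditional optimisation [3, 6, 7, 8]. Our step is to reorder whole rows and columns rather than individual values, so that the image stays in the class.

### 1.3 Contribution

Theorem 3.1 gives the NFL theorem, together with the exact distribution of the cost. Its proof needs no auxiliary lemma, no cited result and no induction on the size of the game. As in [4], it allows every permutation-closed class and adaptive, randomised algorithms.

Read literally, with unit cost per entry and no restriction on the algorithm, Theorem 3.1 of [4] is false (Proposition 4.1), so we do not claim that version. Part (b) of our theorem is their statement for *fresh* algorithms, which include all the algorithms their induction treats. Theorem 4.2 shows that this class cannot be enlarged. Part (a) holds for all algorithms and measures cost in rows and columns, in the spirit of the abstract of [4]. It also yields, for all algorithms, the lower bound that [4] draws from the NFL theorem (Corollary 4.3).

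## 2 Preliminaries

### 2.1 Notation and Solution Concept

Write $[n]=\{1,\dots,n\}$ and
$$\mu_n:=\frac1{n^2}\sum_{k=1}^n k^2=\frac{(n+1)(2n+1)}{6n}.$$
As in [4], the set $O\subset\mathbb R$ of payoffs is finite and both players have $n$ strategies. A *game* is a map $g:[n]\times[n]\to O$, viewed as a matrix.

**Definition 1.** A pair $(x^*,y^*)$ is a (pure) *Nash Equilibrium* of $g$ if $g(x,y^*)\le g(x^*,y^*)\le g(x^*,y)$ for all $x,y\in[n]$.

**Definition 2.** For permutations $\sigma,\tau$ of $[n]$, let $g_{\sigma,\tau}(i,j):=g(\sigma(i),\tau(j))$. A class of games is *closed under permutation* (c.u.p.) if it contains every $g_{\sigma,\tau}$ whenever it contains $g$.

Throughout, $\mathcal F$ is a non-empty c.u.p. class in which every game has exactly one NE. It is finite because $O$ is. Substitution in Definition 1 shows that
$$g\text{ has NE }(x^*,y^*)\iff g_{\sigma,\tau}\text{ has NE }(\sigma^{-1}(x^*),\tau^{-1}(y^*)).\tag{1}$$

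### 2.2 Algorithms and Costs

A *deterministic algorithm* chooses its $t$-th query $(x_t,y_t)$ as a function of the earlier queries and answers, and receives the answer $g(x_t,y_t)$. Following [4], it never queries an entry twice. A run that would end early is continued, say in lexicographic order, until all entries have been queried. This changes no finite hitting time. A *randomised algorithm* is a random deterministic algorithm, chosen independently of the game.

The cost in [4] of an algorithm $H$ on a game $g$ with NE $(x^*,y^*)$, and its average, are
$$T_{\rm LB}(H,g):=\min\{t\ge1: x_t=x^*\text{ or }y_t=y^*\},\qquad r(H,\mathcal F):=\frac1{|\mathcal F|}\sum_{g\in\mathcal F}\mathbb E\,T_{\rm LB}(H,g).$$

**Definition 3.** The *discovery ranks* $R=R(H,g)$ and $S=S(H,g)$ are the numbers such that $x^*$ is the $R$-th distinct row, and $y^*$ the $S$-th distinct column, that $H$ queries on $g$.

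**Definition 4.** A deterministic algorithm $H$ is *fresh* on $\mathcal F$ if, for every $g\in\mathcal F$, the queries made strictly before time $T_{\rm LB}(H,g)$ lie in pairwise different rows and pairwise different columns. A randomised algorithm is fresh if it is fresh with probability one.

An example is the algorithm DIAG, which begins with the queries $(1,1),(2,2),\dots,(n,n)$.

## 3 No Free Lunch Theorem for Nash Equilibrium

**Theorem 3.1.** *Let $g$ be uniformly distributed on $\mathcal F$.*

*(a) For every deterministic or randomised algorithm, $(R,S)$ is uniformly distributed on $[n]\times[n]$. Hence every cost that is a function of $(R,S)$ has the same average for all algorithms.*

*(b) For all fresh algorithms $H$ and $H'$, deterministic or randomised,*
$$r(H,\mathcal F)=r(H',\mathcal F)=\mu_n.$$

*Proof.* By conditioning on its random choices, we may assume that the algorithm $H$ is deterministic.

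(a) For $g\in\mathcal F$, let $\sigma(i)$ be the $i$-th distinct row and $\tau(j)$ the $j$-th distinct column that $H$ queries on $g$. Put
$$\hat g(i,j):=g(\sigma(i),\tau(j)).$$
Then $\hat g\in\mathcal F$, and by (1) the NE of $\hat g$ is $(R,S)$.

The run of $H$ on $g$ can be replayed from $\hat g$ alone. When $H$ asks for $(x,y)$, the queries so far, this one included, show for which $i$ and $j$ we have $x=\sigma(i)$ and $y=\tau(j)$. The answer is then $\hat g(i,j)$. The replay recovers $\sigma$ and $\tau$, and hence $g$. So $g\mapsto\hat g$ is injective, and is therefore a permutation of the finite set $\mathcal F$.

Thus $(R,S)$ is the NE of a uniformly random member of $\mathcal F$. All positions of that NE are equally likely, since by (1) a suitable fixed pair of permutations maps the games with one position bijectively to those with any other.

(b) Let $T=T_{\rm LB}(H,g)$. Query $T$ lies in row $x^*$ or column $y^*$, so for any algorithm
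$$\min(R,S)\le T.\tag{2}$$
If $H$ is fresh, the earlier queries occupy $T-1$ rows other than $x^*$ and $T-1$ columns other than $y^*$. Then $R,S\ge T$, so $T=\min(R,S)$. By (a),
$$r(H,\mathcal F)=\mathbb E\min(R,S)=\sum_{k=1}^n\Pr(R\ge k,\ S\ge k)=\sum_{k=1}^n\frac{(n-k+1)^2}{n^2}=\mu_n.\qquad\square$$

The only property of the NE used here is (1): it moves with the rows and columns. The observed payoffs may say a great deal about rows and columns already visited, but they cannot distinguish between unvisited ones.

## 4 Sharpness and Black-Box Complexity

This section is not needed for Theorem 3.1. Its proofs are in Appendix A.

### 4.1 A Free Lunch for Unrestricted Entry Queries

Let ROW be an algorithm that begins with the queries $(1,1),(1,2),\dots,(1,n)$. It repeats no query, so it is admitted by the black-box model of [4, Algorithm 1].

**Proposition 4.1.** *For every class $\mathcal F$ as in Section 2,*
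$$r(\mathrm{ROW},\mathcal F)-r(\mathrm{DIAG},\mathcal F)=\frac{(n-1)(n-2)}{6n}.$$
*In particular, $r(H,\mathcal F)$ depends on $H$ whenever $n\ge3$.*

For a concrete example, let $\mathcal D_n$ consist of the games
$$d_{u,v}(x,y):=\mathbf 1[x=u]-\mathbf 1[y=v],\qquad u,v\in[n].$$
This class is c.u.p. Row $u$ and column $v$ are strictly dominant for their players, so $(u,v)$ is the only equilibrium of $d_{u,v}$, even among mixed strategies. For $n=3$ the values of $T_{\rm LB}$, indexed by $(u,v)$, are
$$\mathrm{DIAG}:\begin{pmatrix}1&1&1\\1&2&2\\1&2&3\end{pmatrix},\qquad \mathrm{ROW}:\begin{pmatrix}1&1&1\\1&2&3\\1&2&3\end{pmatrix}.$$
The averages are $14/9$ and $15/9$.

### 4.2 The Exact Range of the No Free Lunch Theorem

**Theorem 4.2.** *Every algorithm $H$ satisfies $r(H,\mathcal F)\ge\mu_n$, with equality if and only if $H$ is fresh on $\mathcal F$.*

So Theorem 3.1(b) is as strong as possible. For each $\mathcal F$, admitting even one more algorithm would make it false.

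### 4.3 A Lower Bound for Zero-Sum Matrix Games

Let $T(H,g)$ be the time at which $H$ queries the NE itself.

**Corollary 4.3.** *For every algorithm $H$ there is a game $g\in\mathcal F$ with*
$$\mathbb E\,T(H,g)\ge\frac{(n+1)(4n-1)}{6n}\ge\frac{n+1}2.$$

This recovers the bound $(n+1)/2$ of [4, Theorem 4.2] for unrestricted algorithms, and raises its leading constant from $1/2$ to $2/3$.

## 5 Further Related Work

### 5.1 Symmetry Proofs of No Free Lunch Theorems

Permutation arguments for NFL go back to Radcliffe and Surry [6]. The closest antecedent of our proof is that of Schumacher et al. [8], who use the fact that the sequence of values seen by a deterministic non-repeating algorithm determines the function. Our replay step is the matrix form of that fact. English [3] and Rowe et al. [7] develop this view further. For co-evolution, Service and Tauritz [9] give a framework that organises NFL questions by solution concept.

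### 5.2 Query Complexity of Equilibria

Maiti et al. [5] study the number of entries needed to find the equilibria of a zero-sum game. Dallant et al. [1] find a strict saddlepoint of an $n\times n$ matrix with $O(n)$ work, with high probability. These papers concern the cost of identifying an equilibrium, whereas $T_{\rm LB}$ records only the first contact with its row or column.

## 6 Conclusion and Discussion

The adversarial NFL theorem follows from a single permutation of the problem class. No algorithm can influence the joint distribution of the ranks at which it discovers the equilibrium row and column. An algorithm can, however, spend queries on rows and columns it has already visited. This is why average query counts are equal among fresh algorithms and larger for all others.

Like [4], we treat finite games with a unique pure NE. The bijection $g\mapsto\hat g$ itself uses only finiteness and closure under permutation, so it is also available for games with several equilibria and for other solution concepts.

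## A Omitted Proofs

*Proof of Proposition 4.1.* As shown in the proof of Theorem 3.1(a), the NE of a uniformly random $g\in\mathcal F$ is uniform on $[n]\times[n]$. ROW has cost $1$ if $x^*=1$ and cost $y^*$ otherwise. Hence
$$r(\mathrm{ROW},\mathcal F)=\frac1n+\frac{n-1}n\cdot\frac{n+1}2=\frac{n^2+1}{2n}.$$
Subtracting $r(\mathrm{DIAG},\mathcal F)=\mu_n$ gives $(n^2-3n+2)/(6n)$. $\square$

*Proof of Theorem 4.2.* The inequality follows from (2) and Theorem 3.1(a). Fresh algorithms attain equality by Theorem 3.1(b). A randomised algorithm is a mixture of finitely many deterministic ones. It therefore remains to show that, if $H$ is deterministic and not fresh, then (2) is strict on some game.

Choose $g\in\mathcal F$ on which freshness fails, and let $t=T_{\rm LB}(H,g)-1$. The first $t$ queries occupy $a$ rows and $b$ columns, with $a<t$ or $b<t$. Assume $a<t$; the other case is the same with rows and columns exchanged. The discovery ranks on $g$ satisfy $R>a$ and $S>b$.

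Swap rows $a+1$ and $R$ of $\hat g$. The result lies in $\mathcal F$, so it equals $\hat h$ for some $h\in\mathcal F$. The first $t$ steps of the replay from $\hat g$ read only entries in $[a]\times[b]$, where $\hat g$ and $\hat h$ agree. Thus $H$ makes the same first $t$ queries on $h$ as on $g$.

The discovery ranks on $h$ are the coordinates of the NE of $\hat h$, namely $(a+1,S)$. The first $t$ queries occupy only $a$ rows and $b<S$ columns, so they miss both the equilibrium row and the equilibrium column of $h$. Therefore
$$T_{\rm LB}(H,h)>t\ge a+1\ge\min\bigl(R(H,h),S(H,h)\bigr).\qquad\square$$

*Proof of Corollary 4.3.* By the time it queries the NE, the algorithm has visited at least $R$ rows and at least $S$ columns. So
$$T(H,g)\ge\max(R,S)=R+S-\min(R,S).$$
By Theorem 3.1(a), the right-hand side has mean $n+1-\mu_n=(n+1)(4n-1)/(6n)$ for uniformly random $g$. Some $g$ has expected cost at least this mean. Finally, $4n-1\ge3n$. $\square$

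## B Further Explanations for the Query Model

**Where freshness enters in [4].** After an unsuccessful query $(u,v)$, the proof in [4] treats the rest of the run as an algorithm on $([n]\setminus\{u\})\times([n]\setminus\{v\})$. This presupposes that the algorithm does not return to row $u$ or column $v$. An algorithm that obeys this restriction at every level of the induction is fresh.

**Revealing whole rows and columns.** The sub-problem classes of [4] fix all payoffs in the deleted row and column. One might therefore let a query reveal these payoffs, but then NFL fails even among fresh algorithms. In $\mathcal D_3$, any row of $d_{u,v}$ determines $v$ and any column determines $u$. The second query can then be the NE, for an average cost of $1+4/9=13/9$, against $14/9$ for DIAG.

The same example shows that sub-problem classes need not be c.u.p., contrary to [4, Lemma 1]. Fixing the first row and column to be those of $d_{2,2}$ leaves a single $2\times2$ game, whose two rows differ. Our proof does not use these classes.

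**Counting rows and columns.** Theorem 3.1(a) counts rows until $x^*$ is found and columns until $y^*$ is found. Counting instead all rows and columns visited up to time $T_{\rm LB}$ does not give an NFL theorem for unrestricted algorithms. On $\mathcal D_3$ that total averages $28/9$ for DIAG and $24/9$ for ROW.
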